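# Query-Optimal Model Approximation Method for Constrained Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower-level inequality constraints make the objective of a bilevel problem nonsmooth, and the best known methods need $\tilde O(\delta^{-1}\epsilon^{-3})$ lower-level solves to reach a $(\delta,\epsilon)$-Goldstein stationary point. We treat strongly convex lower-level problems with nonlinear coupled constraints. Under uniform linear independence and Lipschitz Hessians, a deterministic method needs only $O(\epsilon^{-2}+\log\log(1/\delta))$ solves, in any dimension. Its output is within $\delta$ of a point where no direction descends faster than $\epsilon$. We prove a matching lower bound. The work per step can be exponential in the number of nearly degenerate constraints, so we also give a randomized variant with polynomial work. For a fixed number of constraints, it reaches Goldstein stationarity in $O(\epsilon^{-2}+\delta^{-1/2}\epsilon^{-3/2})$ solves. Finally, we prove convergence to directionally stationary points with Slater's condition in place of linear independence.

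## 1 Introduction

We study the constrained bilevel problem
$$\min_{x\in\mathbb R^{d_x}}\Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}\{g(x,y):p(x,y)\le0,\ q(x,y)=0\}.\tag{1}$$
Even for smooth data, $\Phi$ is nonconvex and can have kinks where the active set changes.

Gradient-based methods handle the kinks in two ways. Xu and Zhu (2023) compute one representative gradient for each subset of the nearly degenerate constraints. Their main theorem asserts, without a rate, that limit points are Clarke stationary under the linear independence constraint qualification (LICQ).

Other methods treat $\Phi$ as a general Lipschitz function. For linear inequalities, Kornowski et al. (2024) reach $(\delta,\epsilon)$-Goldstein stationarity with $\tilde O(d_x\delta^{-1}\epsilon^{-3})$ oracle calls, or $\tilde O(\delta^{-1}\epsilon^{-4})$ given exact multipliers. Zhao et al. (2026) obtain $\tilde O(\delta^{-1}\epsilon^{-3})$ when active sets can be identified, and cover convex constraints under further assumptions. This is the best bound we know for (1).

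The second approach cannot go further. For general Lipschitz functions the rate $\delta^{-1}\epsilon^{-3}$ is optimal (Kornowski 2026), and dimension-free rates require randomization (Jordan et al. 2023). Getting near an $\epsilon$-stationary point takes exponentially many queries (Kornowski and Shamir 2022).

**Contributions.** One lower-level solve determines a nonsmooth local model of $\Phi$, including the positions of its kinks. We use such models to prove four results.

(i) A parameter-free method has only directionally stationary limit points, even under Slater's condition (Theorem 3). The hypothesis is weaker than that of Xu and Zhu, and the stationarity notion is stronger. Example 1 shows that their algorithm can stall at a nonstationary point, so a different algorithm is needed.

(ii) A deterministic method gets within $\delta$ of a point of slope at most $\epsilon$ in $O(\epsilon^{-2}+\log\log(1/\delta))$ solves (Theorem 4). It needs neither strict complementarity nor active-set identification.

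(iii) For $\delta\le\epsilon$, both terms are necessary, even for randomized algorithms and Goldstein stationarity (Theorem 5).

(iv) A variant with polynomial work also improves the exponents of $\delta^{-1}\epsilon^{-3}$ (Theorem 6). The methods in (ii) and (iv) can use inexact solves and first derivatives only (Proposition 2).

Our rates assume Lipschitz Hessians in the lower level. The $\tilde O(\epsilon^{-2})$ bound of Kornowski et al. (2024) for equality constraints also assumes this, but their bounds for inequalities do not.

**Related Works.** Our first model is the linearized KKT system of Robinson (1980). Trust-region methods that minimize such models globally are due to Marcotte, Savard, and Zhu (2001) and Colson, Marcotte, and Savard (2005). Nurkanović and Leyffer (2025) compute B-stationary points of programs with equilibrium constraints. The LICQ case of Theorem 3 is close to these works, and its main addition is the Slater case.

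Drusvyatskiy, Ioffe, and Lewis (2021) use the principle of Ekeland (1974) to show that a short model step certifies a nearby point of small slope. Together with Theorem 1, their analysis gives $O(\epsilon^{-2})$ when $\delta$ is of order $\epsilon$. Our refinement phase separates $\delta$ from $\epsilon$. It adapts the iterative proofs of the variational principles of Ekeland and of Borwein and Preiss (1987). Gebken and Ulbrich (2026) use trust regions to obtain superlinear local convergence to minimizers of nonsmooth functions.

Solla and Royset (2026) and Yang, Jiang, and Yue (2026) prove stationarity results for other classes of lower-level problems. The latter allow nonunique solutions, which we do not treat.

**Notations.** Norms are Euclidean or operator norms, $\|\cdot\|_F$ is the Frobenius norm, and $\mathcal B(x,r)$ is a closed ball. We write $\nabla_d$ for the one-sided directional derivative and $\bar\partial$ for the Clarke subdifferential. We set $\bar\partial_\delta\Phi(x)=\operatorname{conv}\bigcup_{z\in\mathcal B(x,\delta)}\bar\partial\Phi(z)$. Throughout, $\delta,\epsilon\in(0,1/4]$.

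## 2 Problem Statement

Let $P(x)$ be the lower-level problem, with $m\ge1$ inequalities and $n$ equalities. Put $c=(p,q)$, $w=(x,y)$ and $w(x)=(x,y^*(x))$. Multipliers are $\pi=(\lambda,\nu)\in\Pi=\mathbb R^m_+\times\mathbb R^n$, and the Lagrangian is $\mathcal L(w,\pi)=g(w)+\pi^\top c(w)$. Assumptions 1–3 are those of Xu and Zhu.

**Assumption 1.** All of $f,g,p,q$ are of class $C^2$.

**Assumption 2.** In the variable $y$, $g$ is $\mu$-strongly convex, each $p_j$ is convex, and $q$ is affine.

**Assumption 3 (LICQ).** Each $P(x)$ is feasible. At $w(x)$, the $y$-gradients of the equalities and active inequalities are linearly independent.

**Assumption 3′ (Slater).** For each $x$, $\nabla_yq$ has full row rank, and some $y$ satisfies $p(x,y)<0$ and $q(x,y)=0$.

Given Assumptions 1 and 2, Assumption 3 implies Assumption 3′. Under Assumptions 1–3 the multiplier $\pi(x)$ is unique, and $w(\cdot)$ and $\pi(\cdot)$ are locally Lipschitz and directionally differentiable (Robinson 1980; Xu and Zhu 2023, Theorem 1). To state rates, we collect the constants in one parameter.

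**Definition 1.** Let $\ell\ge\max\{2,1/\mu\}$. The problem is *$\ell$-regular at $x$* if:

- (a) $\|\pi(x)\|\le\ell$, and $w(\cdot)$ and $\pi(\cdot)$ are $\ell$-Lipschitz on $\mathcal B(x,1/\ell)$;
- (b) $\nabla_yf$, $\nabla^2f$, $\nabla c$, $\nabla^2c$ and $\nabla_w^2\mathcal L(\cdot,\pi(x))$ have norm at most $\ell$ on $\mathcal B(w(x),1)$;
- (c) $\|\nabla_yc(w(x))^\top z\|\ge\|z\|/\ell$ for all $z$ supported on the equalities and the inequalities with $p_j(w(x))\ge-1/\ell$;
- (d) $\nabla_w^2\mathcal L(\cdot,\pi(x))$ is $\ell$-Lipschitz on $\mathcal B(w(x),1)$.

**Assumption 4.** The initial point satisfies $\Phi(x^0)-\inf\Phi\le\Delta$ with $\Delta\ge1$. The problem is $\ell$-regular at every point of $X=\{x:\Phi(x)\le\Phi(x^0)+1\}$.

**Remark 1.** Under Assumptions 1–3, conditions (a)–(c) hold with a common $\ell$ on every bounded set. For (c), points violating it as $\ell\to\infty$ would accumulate at a point violating LICQ. So Assumption 4 is automatic if $X$ is bounded and $\nabla^2g,\nabla^2c$ are locally Lipschitz.

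## 3 Local Models of $y^*(x)$

Fix $x$ and evaluate all data at $(w(x),\pi(x))$. Let $H=\nabla_y^2\mathcal L$ and $A=\nabla_yc$, and let $B$ be the $x$-Jacobian of $\nabla_y\mathcal L$. Define
$$v_x(h)=\arg\min_v\{\nabla_yg^\top v+\tfrac12v^\top Hv+v^\top Bh:\ c+\nabla_xc\,h+Av\in\mathbb R^m_-\times\{0\}\}.\tag{2}$$
The *piecewise affine model* is $M_x(h)=\nabla_xf^\top h+\nabla_yf^\top v_x(h)$, with value $+\infty$ if (2) is infeasible.

We also need its dual form. Put
$$\begin{gathered}W=AH^{-1}A^\top,\quad R=\nabla_xc-AH^{-1}B,\quad e=c-AH^{-1}\nabla_yg,\\ a=\nabla_xf-B^\top H^{-1}\nabla_yf,\quad b=AH^{-1}\nabla_yf.\end{gathered}\tag{3}$$
Choose any index set $I$ that contains the equalities and every $j$ with $p_j\ge-1/(2\ell)$, but no $j$ with $p_j<-1/\ell$. Let $\Pi_I$ consist of the vectors in $\Pi$ supported on $I$, and set
$$\hat\pi(t)=\arg\min_{z\in\Pi_I}\{\tfrac12z^\top Wz-z^\top(e+t)\},\qquad N(t)=-b^\top(\hat\pi(t)-\hat\pi(0)).\tag{4}$$

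**Theorem 1.** *Suppose Assumptions 1–3 hold and the problem is $\ell$-regular at $x$. There is $L\ge2\ell$, given by a fixed polynomial in $\ell$, such that for $r\le1/L$ and $h,h'\in\mathcal B(0,r)$:*

- (i) *$M_x(h)=a^\top h+N(Rh)$, and $N$ is $L$-Lipschitz;*
- (ii) *$|\Phi(x+h)-\Phi(x)-M_x(h)|\le Lr^2$;*
- (iii) *$|\Phi(x+h')-\Phi(x+h)-a^\top(h'-h)|\le L\|R(h'-h)\|+Lr\|h'-h\|$;*
- (iv) *$\|R(x)\|\le L$ and $\|R(x+h)-R(x)\|\le Lr$.*

*Under Assumptions 1–3 alone, (ii) holds with error $o(r)$, uniformly for $x$ in bounded sets.*

Without LICQ, multipliers need not be unique and $y^*$ need not be locally Lipschitz (Robinson 1982). We then use a model without multipliers. Let $\hat g,\hat c$ be the second-order Taylor polynomials of $g,c$ at $w(x)$, in the displacement $(h,v)$. Let $\hat v$ minimize $\hat g(h,\cdot)$ subject to $\hat c(h,\cdot)\in\mathbb R^m_-\times\{0\}$, and write $\hat u_x(h)=(h,\hat v)$.

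**Theorem 2.** *Suppose Assumptions 1, 2 and 3′ hold.*

- (i) *For each fixed $x$, $\|y^*(z)-y^*(x)\|=O(\|z-x\|)$ as $z\to x$.*
- (ii) *For each bounded set $X_0$ there are $\bar r>0$ and a nondecreasing $\eta(t)=o(t)$ with the following property. For $x\in X_0$ and $\|h\|\le\bar r$, the vector $\hat u=\hat u_x(h)$ exists, is continuous in $h$, and satisfies*
$$\|u-\hat u\|\le\min\{t/3,\eta(t)\},\quad\text{where } u=w(x+h)-w(x),\ t=\max\{\|u\|,\|\hat u\|\}.$$
- (iii) *If $\nabla^2g$ and $\nabla^2c$ are locally Lipschitz, one can take $\eta(t)=O(t^{3/2})$. If also $c$ is a polynomial map of degree at most two, one can take $\eta(t)=O(t^2)$.*

## 4 The Model Approximation Method

We first fix the stationarity notions (Section 4.1) and turn the models into steps (Section 4.2). We then state the algorithms and their guarantees (Section 4.3) and discuss implementation (Section 4.4).

### 4.1 Stationarity of $\Phi$

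We use the Euclidean metric $D_0(x,z)=\|x-z\|$ and the graph metric $D_1(x,z)=\|w(x)-w(z)\|$. The default is $D_0$.

**Definition 2.** The *slope* of $\Phi$ at $x$ in a metric $D$ is
$$\limsup_{z\to x}\frac{\max\{\Phi(x)-\Phi(z),0\}}{D(x,z)}.$$
A point is *directionally stationary* if its slope is zero. It is *$(\delta,\epsilon)$-nearly stationary* if it lies within distance $\delta$ of a point of slope at most $\epsilon$. A point $x$ is *$(\delta,\epsilon)$-Goldstein stationary* if $\operatorname{dist}(0,\bar\partial_\delta\Phi(x))\le\epsilon$.

For locally Lipschitz $\Phi$, the slope is at least $\operatorname{dist}(0,\bar\partial\Phi(x))$. Indeed, if the shortest Clarke subgradient $\xi$ is nonzero, then $\Phi$ decreases at rate at least $\|\xi\|$ along $-\xi/\|\xi\|$. So directional stationarity implies Clarke stationarity, and near stationarity implies Goldstein stationarity. Both converses fail for $-|x|$ at $0$.

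**Example 1.** Let $x\in\mathbb R$, $y\in\mathbb R^2$, and
$$g=\tfrac12(y_1-x)^2+\tfrac12(y_2-x)^2,\qquad p=-y,\qquad f=\tfrac12(x+1)^2+2(y_1-y_2).$$
Assumptions 1–3 hold, $y_1^*=y_2^*=\max\{x,0\}$, and $\Phi(x)=\frac12(x+1)^2$. At $x=0$ both constraints switch. The four subsets of constraints give the representative gradients $1,-1,3,1$, whose convex hull contains $0$ at every radius. Started at $0$, the algorithm of Xu and Zhu never moves, although $\Phi'(0)=1$.

Thus parts (iii) and (iv) of their Theorem 3 fail as stated. Their Lemma 4 counts active sets that occur at no nearby point; see Dempe and Vogel (2001) on the generalized Jacobian of $y^*$. Yang, Jiang, and Yue (2026) exhibit a related failure for penalty methods. Our model gives the correct $M_0(h)=h$.

### 4.2 Model Steps

For $r>0$ and $\theta\in[0,1]$, define
$$T_0(x,r,\theta)\in x+\arg\min_h\{M_x(h)+\theta\|h\|:\|h\|\le r\},$$
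$$T_1(x,r,\theta)\in x+\arg\min_h\{\nabla f(w(x))^\top\hat u_x(h)+\theta\|\hat u_x(h)\|:\|\hat u_x(h)\|\le2r\}.$$
If there is no minimizer, the step returns $x$. A step $x^+$ has *error $E$ in the metric $D$* if $D(x,x^+)\le3r$ and
$$\Phi(x^+)+\theta D(x,x^+)\le\Phi(z)+\theta D(x,z)+E\quad\text{whenever }D(x,z)\le r.\tag{5}$$

**Proposition 1.** *Suppose Assumptions 1 and 2 hold. The asymptotic bounds below are uniform in $\theta$ and for $x$ in bounded sets.*

- (i) *Under Assumption 3, $T_0$ has error $o(r)$ in $D_0$. If Assumption 4 also holds, it has error $2Lr^2$ for $x\in X$ and $r\le1/L$.*
- (ii) *Under Assumption 3′, $T_1$ has error $O(\eta(3r)+r^2)=o(r)$ in $D_1$.*

### 4.3 The Model Approximation Algorithms

Let $T$ be $T_0$ or $T_1$. Each step costs one lower-level solve.

> **Algorithm 1 (parameter-free method).** Start from $x^0$ with $r=1$. For $k=0,1,\dots$:
> 1. Compute $z=T(x^k,r,0)$.
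> 2. If $\Phi(z)\le\Phi(x^k)-r^2$, set $x^{k+1}=z$ and $r=1$.
> 3. Otherwise set $x^{k+1}=x^k$ and halve $r$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Run Algorithm 1 with $T_0$ under Assumption 3, or with $T_1$ under Assumption 3′. Then every limit point of $\{x^k\}$ is directionally stationary.*

For rates, suppose that $T$ has error $E(r)=Kr^{1+\alpha}$ for all $x\in X$ and $r\le1/K$, where $K\ge1$ and $\alpha\in\{1/2,1\}$. Define
$$r_0=\Big(\frac{\epsilon}{160K}\Big)^{1/\alpha},\quad r_{i+1}=\frac{r_i}{8}\Big(\frac{r_i}{r_0}\Big)^{\alpha/2},\quad\theta_0=0,\quad\theta_{i+1}=\theta_i+\frac{8E(r_i)}{r_{i+1}}.\tag{6}$$

> **Algorithm 2 (model approximation method).** Start from $x=x^0$.
> 1. *Descent.* While $z=T(x,r_0,0)$ satisfies $\Phi(z)\le\Phi(x)-E(r_0)$, set $x\leftarrow z$.
> 2. *Refinement.* For $i=1,2,\dots$, as long as $r_i>\delta$, set $x\leftarrow T(x,r_i,\theta_i)$.
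> 3. Output $x$.

Each increase of $\theta$ confines the next step to a much smaller ball, on which the next model is much more accurate. The increases sum to less than $\epsilon$, while the radii shrink doubly exponentially. No growth or nondegeneracy condition on $\Phi$ is used.

**Theorem 4.**

- (i) *Under Assumptions 1–4, Algorithm 2 with $T_0$, $\alpha=1$ and $K=7L$ outputs a $(\delta,\epsilon)$-nearly stationary point after*
$$O\big(L\Delta\epsilon^{-2}+\log\log(1/\delta)\big)$$
*lower-level solves. The implied constant is absolute.*
- (ii) *Suppose Assumptions 1, 2 and 3′ hold, $X$ is bounded, and $\nabla^2g,\nabla^2c$ are locally Lipschitz. With $T_1$, $\alpha=1/2$ and $K$ large enough, Algorithm 2 outputs a $(\delta,\epsilon)$-nearly stationary point in $D_1$ after $O(\epsilon^{-3}+\log\log(1/\delta))$ solves. If $c$ has degree at most two, taking $\alpha=1$ replaces $\epsilon^{-3}$ by $\epsilon^{-2}$. Here the constants depend on the instance.*

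For the lower bound, a *query* is a point $(x,y)$. The answer consists of $y^*(x)$, $\pi(x)$, and the values and all existing derivatives of $f,g,c$ at $(x,y)$ and at $w(x)$. Algorithm 2 uses one query per solve.

**Theorem 5.** *There are absolute constants $\ell_0,\epsilon_0>0$ with the following property. Let $\Delta\ge1$ and $\delta\le\epsilon\le\epsilon_0$. Suppose a randomized algorithm outputs a $(\delta,\epsilon)$-Goldstein stationary point with probability at least $2/3$ on every instance satisfying Assumptions 1–4 with $\ell=\ell_0$, $m=d_y=1$ and $n=0$. Then it makes $\Omega(\Delta\epsilon^{-2}+\log\log(1/\delta))$ queries in the worst case.*

### 4.4 Implementation Details

**Computation of the steps.** For $\|h\|\le r\le1/L$, the multipliers and constraint values of (2) move by at most $Lr$ (Appendix A.1). So only the constraints in $I^r=\{j:\lambda_j(x)\le Lr,\ p_j(w(x))\ge-Lr\}$ can switch. Fix a subset of $I^r$ to be active, and set the other multipliers in $I^r$ to zero. The KKT conditions of (2) then become linear. Hence $T_0$ is the best solution among $2^{|I^r|}$ second-order cone programs.

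Xu and Zhu perform an enumeration of the same kind, with a linear system for each subset. The step $T_1$ is a nonconvex semialgebraic problem, and we claim no time bound for it.

**A variant with polynomial work.** Enumeration can be avoided by smoothing the model, which is nonlinear only on the row space of $R$. Let $d_c=\min\{d_x,m+n\}$. If $d_c=d_x$, let $U(x)$ be the identity. Otherwise take a polar decomposition $R^\top=U(RR^\top)^{1/2}$, where $U$ has $d_c$ orthonormal columns. In both cases $R=RUU^\top$. For a sufficiently large polynomial $\Gamma$ in $\ell$, set
$$s=\min\Big\{\delta,\frac{\epsilon}{\Gamma\sqrt{d_c}}\Big\},\qquad r=\Big(\frac{\epsilon s}{\Gamma\sqrt{d_c}}\Big)^{1/2},\qquad\tau=\frac{\epsilon s}{\Gamma d_c}.$$
Let $\zeta$ and $\zeta^\circ$ be uniform on the unit ball and unit sphere of $\mathbb R^{d_c}$, and put $\bar M(h)=\mathbb E\,M_x(h+sU\zeta)$. The divergence theorem, as in Flaxman, Kalai, and McMahan (2005), gives
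$$\nabla\bar M(h)=a+\frac{d_c}{s}\,\mathbb E\big[\big(N(Rh+sRU\zeta^\circ)-N(Rh)\big)U\zeta^\circ\big].\tag{7}$$
Sampling (7) requires the strongly convex quadratic programs (4), but no lower-level solve. The link between ball smoothing and Goldstein stationarity is due to Lin, Zheng, and Jordan (2022).

> **Algorithm 3 (smoothed method).** Start from $x=x^0$.
> 1. Solve $P(x)$, form the model, and set $h=0$.
> 2. Estimate (7) by a sample mean $G$, to accuracy $\epsilon/8$.
> 3. If $\|G\|\le\epsilon/2$, output $x+h$. Otherwise set $h\leftarrow h-\tau G/\|G\|$.
> 4. If $\|h\|<r$, go to line 2. Otherwise set $x\leftarrow x+h$ and go to line 1.

**Theorem 6.** *Suppose Assumptions 1–4 hold and $\gamma\in(0,1)$. With probability at least $1-\gamma$, Algorithm 3 outputs a $(\delta,\epsilon)$-Goldstein stationary point after*
$$O\big(\Gamma\Delta\,(d_c^{1/2}\epsilon^{-2}+d_c^{1/4}\delta^{-1/2}\epsilon^{-3/2})\big)$$
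*lower-level solves. It uses a number of samples polynomial in $\ell,d_c,\Delta,1/\delta,1/\epsilon$ and $\log(1/\gamma)$.*

For fixed $\ell$ and $\Delta$, this is fewer than $\delta^{-1}\epsilon^{-3}$ solves whenever $d_c\ll(\delta\epsilon)^{-2}$.

**Inexact first-order computation.** The data (3) can be estimated without Hessians.

**Proposition 2.** *Theorems 4(i) and 6 remain valid if each $P(x)$ is solved to primal–dual accuracy $\xi$, for a suitable inverse polynomial $\xi$ in $\ell,m+n,1/\delta,1/\epsilon$. Each model then costs $O((m+n)\ell^2\log(1/\xi))$ first-order evaluations of $f,g,c$.*

*Suppose also that $c$ is a known affine map and that a point within distance $1$ of $y^*(x^0)$ is given. Then multipliers are not needed, and this count includes the solve. In particular, for fixed $\ell$, Algorithm 2 uses $\tilde O((m+n)\Delta\epsilon^{-2})$ first-order evaluations in total, with polylogarithmic dependence on $1/\delta$.*

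## 5 Conclusion

For regular constrained bilevel problems and $\delta\le\epsilon$, both Goldstein stationarity and near stationarity have query complexity $\Theta(\Delta\epsilon^{-2}+\log\log(1/\delta))$. Slater's condition suffices for directionally stationary limit points. We do not know whether the optimal query count can be attained with polynomial work, or whether the exponent $3$ in Theorem 4(ii) is sharp.

# Supplementary Materials

## A Proof and Analysis

The letter $C$ denotes constants bounded by fixed polynomials in $\ell$. They do not depend on the dimensions or on $\Gamma$.

### A.1 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Write $w=(x,y)=w(x)$ and $\pi=\pi(x)$. At first we use only (a)–(c). Let $\omega$ be the modulus of continuity of $\nabla_w^2\mathcal L(\cdot,\pi)$ on $\mathcal B(w,1)$.

*The model.* The eigenvalues of $H$ lie in $[1/\ell,\ell]$. By (c), $z^\top Wz\ge\ell^{-3}\|z\|^2$ for $z$ supported on $I$. So $\hat\pi$ is well defined and $\ell^3$-Lipschitz. Moreover, $\hat\pi(t)$ is the unique $z\in\Pi_I$ for which $\chi=e+t-Wz$ satisfies
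$$\chi_j=0\ \text{ for equalities},\qquad\chi_j\le0,\ z_j\chi_j=0\ \text{ for inequalities in }I.\tag{8}$$
Since $\nabla_yg=-A^\top\pi$, we have $e=c+W\pi$. Hence $\hat\pi(0)=\pi$.

Put $v=-H^{-1}\big(Bh+A^\top(\hat\pi(Rh)-\pi)\big)$. The pair $(v,\hat\pi(Rh))$ satisfies the stationarity equation of (2), and its constraint values are $e+Rh-W\hat\pi(Rh)$. These values and the multipliers are within $C\|h\|$ of $c$ and $\pi$. For large $L$, the constraints outside $I$ therefore stay strictly negative. By (8), the pair satisfies all KKT conditions of (2), so $v=v_x(h)$. Substituting into $M_x$ gives (i).

*The true solution.* For $w'=(x',y')$ and $\pi'$, define the remainders
$$\begin{aligned}\rho_0&=f(w')-f(w)-\nabla f^\top(w'-w),\\ \rho_1&=H(y'-y)+B(x'-x)+A^\top(\pi'-\pi)-\nabla_y\mathcal L(w',\pi'),\\ \rho_2&=c(w')-c(w)-\nabla c\,(w'-w).\end{aligned}$$
They vanish at $(w,\pi)$. By (b), their Jacobians have norm at most $C(r+\omega(\ell r))$ on $\mathcal B(w,\ell r)\times\mathcal B(\pi,\ell r)$.

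Now substitute $w'=w(x+h)$ and $\pi'=\pi(x+h)$. By (a), the remainders become $C(r+\omega(\ell r))$-Lipschitz functions of $h\in\mathcal B(0,r)$ that vanish at $0$. The same holds for
$$\rho=AH^{-1}\rho_1+\rho_2,\qquad\sigma=\rho_0+\nabla_yf^\top H^{-1}\rho_1.$$
From $\nabla_y\mathcal L(w',\pi')=0$ we get
$$y'-y=H^{-1}\big(\rho_1-Bh-A^\top(\pi'-\pi)\big),\qquad c(w')=e+Rh+\rho-W\pi'.$$
Since $\|c(w')-c(w)\|\le\ell^2r\le1/(2\ell)$ for large $L$, the constraints outside $I$ are inactive at $w'$. Thus $\pi'\in\Pi_I$, and (8) gives $\pi'=\hat\pi(Rh+\rho)$. Inserting $y'-y$ into the definition of $\rho_0$ yields the identity
$$\Phi(x+h)=\Phi(x)+a^\top h+N(Rh+\rho(h))+\sigma(h).\tag{9}$$

Under (d) we have $\omega(\ell r)\le\ell^2r$, so (9) gives (ii) and (iii). Also, $A$, $B$, $H$ and $\nabla_xc$ change by at most $Cr$ between $x$ and $x+h$, and $\|H^{-1}\|\le\ell$ at both points. This gives (iv).

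Without (d), Remark 1 and uniform continuity provide a common $\ell$ and a common modulus $\omega$ on any bounded set. The error in (ii) is then at most $Cr(r+\omega(\ell r))=o(r)$. ∎

The next lemma and Theorem 2(i) are classical (see Robinson 1982). We include short proofs.

**Lemma 1.** *Consider programs satisfying Assumption 2 whose data and $y$-gradients are jointly continuous in $y$ and a parameter $s$. If Slater's condition holds at $s_0$, then near $s_0$ the solution exists and is continuous, and multipliers exist and are uniformly bounded.*

**Proof.** By the rank condition, a Slater point at $s_0$ extends to a continuous family $y^\circ(s)$ of Slater points. So solutions $y(s)$ and multipliers exist. Strong convexity gives $\|y(s)-y^\circ(s)\|\le2\|\nabla_yg(s,y^\circ(s))\|/\mu$.

Suppose the multipliers are unbounded as $s\to s_0$. Normalizing them and passing to a subsequence gives a point $\bar y$ and a nonzero $(\lambda,\nu)=\pi\in\Pi$ with $\nabla_yc(s_0,\bar y)^\top\pi=0$ and $\pi^\top c(s_0,\bar y)=0$. By convexity, $\pi^\top c(s_0,y^\circ(s_0))\ge0$. This forces $\lambda=0$, and then $\nu=0$ by the rank condition, a contradiction.

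Limits of KKT pairs are KKT pairs, so uniqueness of the solution gives continuity at $s_0$. The same argument applies at nearby parameters. ∎

**Proof of Theorem 2.** (i) By Lemma 1, $y^*$ is continuous. Let $y=y^*(x)$, $y'=y^*(z)$ and $u=w(z)-w(x)$, and let $\pi'$ be a multiplier at $z$. For $z$ near $x$, $\pi'$ is bounded and supported on the constraints active at $x$. Also $\nabla_y\mathcal L(w(x),\pi')=O(\|u\|)$. Hoffman's error bound for linear systems gives a multiplier $\pi$ at $x$ with $\|\pi-\pi'\|=O(\|u\|)$.

Put $F(\cdot)=\mathcal L(\cdot,y',\pi)-\mathcal L(\cdot,y,\pi')$. Strong convexity, feasibility and complementarity give
$$F(x)\ge\tfrac\mu2\|y'-y\|^2,\qquad F(z)\le-\tfrac\mu2\|y'-y\|^2.$$
On the segment $[x,z]$ we have $\|\nabla F\|=O(\|u\|)$. Therefore
$$\mu\|y'-y\|^2=O\big(\|z-x\|(\|z-x\|+\|y'-y\|)\big),$$
which implies (i).

(ii) The Taylor program satisfies Assumption 2 in $v$, and its data are continuous in $(x,h,v)$. At $h=0$ its solution is $v=0$, by the KKT conditions of $P(x)$. If $y^\circ$ is a Slater point of $P(x)$, then $\nabla_yp_j^\top(y^\circ-y^*(x))<0$ for every active $j$. So a small positive multiple of $y^\circ-y^*(x)$ is a Slater point of the Taylor program at $h=0$.

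By Lemma 1 and compactness, there is $\bar r$ such that $u$ and $\hat u$ are continuous on $\overline{X_0}\times\mathcal B(0,\bar r)$. On this set the multipliers of both programs have norm at most some $\Lambda$. In particular, $t\to0$ uniformly as $h\to0$.

Let $\varrho(t)=o(t^2)$ be the supremum of the Taylor remainders of $g$ and $c$ over $x\in X_0$ and displacements of norm at most $t$. Each of the two solutions satisfies the constraints of the other program up to $\varrho(t)$. Strong convexity of the two Lagrangians therefore gives
$$\begin{aligned}g(w(x)+\hat u)+\Lambda\varrho(t)&\ge g(w(x)+u)+\tfrac\mu2\|u-\hat u\|^2,\\ \hat g(u)+\Lambda\varrho(t)&\ge\hat g(\hat u)+\tfrac\mu2\|u-\hat u\|^2.\end{aligned}$$
Adding them, we get
$$\|u-\hat u\|\le\eta(t):=\big(2(1+\Lambda)\varrho(t)/\mu\big)^{1/2}=o(t).$$
Shrink $\bar r$ so that $\eta(t)\le t/3$ for every $t$ that occurs.

(iii) Locally Lipschitz Hessians give $\varrho(t)=O(t^3)$. If $c$ has degree at most two, both programs have the same feasible set. Adding their variational inequalities then gives
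$$\mu\|u-\hat u\|\le\|\nabla_yg(w(x)+u)-\nabla_v\hat g(u)\|=O(t^2).\qquad∎$$

### A.2 Proof of Proposition 1

For (i), apply Theorem 1(ii) at the minimizer and at the competitor $z$.

For (ii), let $2r\le\bar r$. The feasible set defining $T_1$ is then nonempty and compact. Theorem 2(ii) gives $t\le\frac32\min\{\|u\|,\|\hat u\|\}$. Hence every feasible $h$ has $D_1(x,x+h)\le t\le3r$, and every $z$ with $D_1(x,z)\le r$ gives a feasible $h=z-x$. For feasible $h$, the model objective differs from $\Phi(x+h)-\Phi(x)+\theta\|u\|$ by at most
$$(\|\nabla f(w(x))\|+1)\,\eta(3r)+O(r^2).$$
Using this at the minimizer and at $z$ proves (5). ∎

### A.3 Proof of Theorem 3

Let $D$ be the metric belonging to $T$. Suppose a limit point $\bar x$ is not directionally stationary. By Theorem 2(i), its slope in $D$ exceeds some $\gamma>0$. Let $E(r)=o(r)$ bound the step error on $\mathcal B(\bar x,1)$.

There are points $z$ with $t=D(\bar x,z)>0$ arbitrarily small and $\Phi(z)\le\Phi(\bar x)-\gamma t$. Let $r$ be the power of $1/2$ in $[2t,4t)$. Fix $z$ so close to $\bar x$ that Proposition 1 applies and $E(r)+r^2\le\gamma r/4<\gamma t$. By continuity, all $x$ in a neighborhood $V\subset\mathcal B(\bar x,1)$ of $\bar x$ satisfy
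$$D(x,z)\le r,\qquad\Phi(z)+E(r)\le\Phi(x)-r^2.$$
By (5), the acceptance test succeeds with radius $r$ at every $x\in V$.

At each point it reaches, the algorithm tries the radii $1,1/2,\dots$ in order. So it leaves each point of $V$ after finitely many trials, with a decrease of at least $r^2$. Infinitely many iterates lie in $V$, so $\Phi(x^k)\to-\infty$. But monotonicity and continuity give $\Phi(x^k)\to\Phi(\bar x)$, a contradiction. ∎

### A.4 Proof of Theorem 4

By Proposition 1 and Theorem 2(iii), in each case $T$ has error $E(r)=Kr^{1+\alpha}$ for $x\in X$ and $r\le1/K$. For use in Proposition 2, we allow an error of $E(r_0)/4$ in each computed value of $\Phi$.

*Parameters.* From (6), $r_{i+1}\le r_i/8$ and
$$\theta_{i+1}-\theta_i=64Kr_0^\alpha(r_i/r_0)^{\alpha/2}\le0.4\,\epsilon\,8^{-i/4}.$$
Since $\sum_{i\ge0}8^{-i/4}<2.5$, every $\theta_i$ is less than $\epsilon$. Also $\sum_iE(r_i)\le1$.

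*Descent.* Each accepted step lowers $\Phi$ by at least $E(r_0)/2=\epsilon r_0/320$. So this phase takes at most
$$1+320\,(\Phi(x^0)-\inf\Phi)\,\epsilon^{-1}(160K/\epsilon)^{1/\alpha}$$
steps. Let $x_0$ be its final point, and let $x_1,x_2,\dots$ be the refinement iterates.

*Refinement.* We claim that $x_i\in X$ and
$$\Phi(z)+\theta_iD(x_i,z)\ge\Phi(x_i)-3E(r_i)\quad\text{whenever }D(x_i,z)\le r_i/2.\tag{10}$$
For $i=0$, the rejected trial point has value greater than $\Phi(x_0)-\frac32E(r_0)$. So (5) gives (10).

Assume the claim up to $i$, and put $t=D(x_i,x_{i+1})$. Then $t\le3r_{i+1}\le r_i/2$. Inequality (5) with $z=x_i$ gives
$$\Phi(x_{i+1})+\theta_{i+1}t\le\Phi(x_i)+E(r_{i+1}).$$
Summing these inequalities over the steps so far shows that $x_{i+1}\in X$. Comparing with (10) at $z=x_{i+1}$ gives $(\theta_{i+1}-\theta_i)t\le4E(r_i)$, that is, $t\le r_{i+1}/2$.

Now let $D(x_{i+1},z)\le r_{i+1}/2$. Then $D(x_i,z)\le t+D(x_{i+1},z)\le r_{i+1}$, so (5) gives
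$$\Phi(x_{i+1})+\theta_{i+1}t\le\Phi(z)+\theta_{i+1}\big(t+D(x_{i+1},z)\big)+E(r_{i+1}).$$
Cancelling $\theta_{i+1}t$ proves (10) for $i+1$.

*Output.* The algorithm returns some $x_i$ with $r_{i+1}\le\delta$. Let $\bar x$ minimize $\Phi+\theta_{i+1}D(x_i,\cdot)$ over the compact set $\{z:D(x_i,z)\le r_i/2\}$. The minimum is at most $\Phi(x_i)$, so (10) gives
$$D(x_i,\bar x)\le\frac{3E(r_i)}{\theta_{i+1}-\theta_i}=\frac38r_{i+1}<\min\{\delta,r_i/2\}.$$
Thus $\bar x$ is an interior minimizer. By the triangle inequality, $\Phi(z)\ge\Phi(\bar x)-\theta_{i+1}D(\bar x,z)$ for all $z$ near $\bar x$. So the slope at $\bar x$ is less than $\epsilon$.

Finally, $l_i=\log_8(r_0/r_i)$ satisfies $l_1=1$ and $l_{i+1}=(1+\alpha/2)l_i+1$. Hence $l_i\ge(5/4)^{i-1}$. Refinement step $i$ is taken only if $l_i<\log_8(1/\delta)$, so there are $O(\log\log(1/\delta))$ such steps. ∎

### A.5 Proof of Theorem 5

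It suffices to prove the two terms separately. We take $x^0=0$ and count the output as one extra query.

*The first term.* We use Theorem 2 of Carmon et al. (2020). It states that, for every randomized algorithm with access to all derivatives, there is a smooth $F$ in sufficiently high dimension with the following properties. Its gradient is $1$-Lipschitz, $F(0)-\inf F\le\Delta$, and the algorithm needs $\Omega(\Delta\epsilon^{-2})$ queries to reach $\|\nabla F\|\le2\epsilon$ with probability $1/2$.

Take $f=F(x)$, $g=y^2/2$ and $p=y-1$. Then $\Phi=F$ and the problem is $2$-regular everywhere. Every $(\delta,\epsilon)$-Goldstein stationary point has $\|\nabla F\|\le\epsilon+\delta\le2\epsilon$, so the bound transfers.

*The second term.* We hide a root in nested intervals, in the spirit of Nemirovski and Yudin (1983). Fix a smooth $\psi$ supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. Fix $\gamma\in(0,1/8]$ with $2\gamma\|\psi^{(j)}\|_\infty\le1/4$ for $j=1,2,3$. Put $s_0=1$ and $s_i=\gamma s_{i-1}^3$. The largest $k$ with $s_k\ge\delta$ is $\Theta(\log\log(1/\delta))$.

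Draw independent uniform signs $\beta_1,\dots,\beta_k$, and define
$$t_i=\sum_{j=1}^i2\beta_js_j,\qquad J_i=[t_i-s_i,t_i+s_i],\qquad\phi(x)=x-\sum_{i=1}^k2\beta_is_i\,\psi\Big(\frac{x-t_{i-1}}{s_{i-1}}\Big).$$
Given the earlier signs, the two candidates for $J_i$ are disjoint and lie inside the middle half of $J_{i-1}$. So at each $x$, at most one summand has nonzero derivatives. It follows that $|\phi'-1|$, $|\phi''|$ and $|\phi'''|$ are at most $1/4$. Also $\phi(t_k)=0$ and $|t_k|\le1/2$.

Take $f=2y-x$, $g=y^2/2$ and $p=\phi(x)-y$. Then $y^*=\lambda=\max\{\phi,0\}$. We have $\Phi'=-1$ to the left of $t_k$, and $\Phi'\in[1/2,3/2]$ to the right. Thus $\Phi(0)-\inf\Phi\le3/4$ and $X\subset[-4,4]$, and Assumptions 1–4 hold with an absolute $\ell_0$. Every $(\delta,\epsilon)$-Goldstein stationary point lies within $\delta$ of $t_k$, and hence in $J_k$.

After a query with first coordinate $x$, let $i\ge1$ be the least index with $x\notin J_i$, or $i=k$ if there is none. Reveal $\beta_1,\dots,\beta_i$ to the algorithm. These signs determine the answer, because all later summands are supported in $J_i$. Given the history, the unrevealed signs remain independent and uniform.

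Suppose $j$ signs are known. For $l\ge1$, the next query reveals more than $l$ new signs only if $x\in J_{j+l}$, which has probability at most $2^{-l}$. So a query reveals at most $2$ new signs in expectation. A successful output reveals all $k$ signs. An algorithm with at most $Q$ queries must therefore satisfy $2(Q+1)\ge2k/3$. ∎

### A.6 Proof of Theorem 6

The parameters satisfy $\tau\le s\le r\le\epsilon/\Gamma$ and $\sqrt{d_c}\,r^2/s=\epsilon/\Gamma$. We apply Theorem 1 with radius $3r$. A *round* is the work done with one model. Assume for now that all estimates $G$ are accurate, and consider a round at $x\in X$.

*The output is stationary.* Let $\|h\|<r$ and let $d$ be a unit vector. Put
$$F(h)=\Phi(x+h)-\Phi(x)-a^\top h,\qquad\bar F(h)=\mathbb E\,F(h+sU\zeta).$$
The derivative of $\bar F$ along $UU^\top d$ is $(d_c/s)\,\mathbb E[F(h+sU\zeta^\circ)\,d^\top U\zeta^\circ]$. We have $|F-N(R\,\cdot)|\le9Lr^2$ and $\mathbb E|d^\top U\zeta^\circ|\le d_c^{-1/2}$. By (7), this derivative is within $9L\epsilon/\Gamma$ of $(\nabla\bar M(h)-a)^\top d$.

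Since $R(d-UU^\top d)=0$, Theorem 1(iii) shows that the one-sided derivatives of $\bar F$ along $d$ and along $UU^\top d$ differ by at most $3Lr$. Dominated convergence and $s\le\delta$ now give
$$\nabla\bar M(h)^\top d-\frac{12L\epsilon}\Gamma\le\mathbb E\,\nabla_d\Phi(x+h+sU\zeta)\le\max_{\xi\in\bar\partial_\delta\Phi(x+h)}\xi^\top d.$$
This holds for every unit $d$. By separation, $\nabla\bar M(h)$ is within $12L\epsilon/\Gamma$ of the compact convex set $\bar\partial_\delta\Phi(x+h)$. At termination $\|\nabla\bar M(h)\|\le5\epsilon/8$, so the output is Goldstein stationary when $\Gamma\ge32L$.

*Progress within a round.* By (7), $\nabla\bar M$ is $(d_cL^2/s)$-Lipschitz. For $\Gamma\ge4L^2$, each move therefore lowers $\bar M$ by at least
$$\frac{3\epsilon\tau}8-\frac{d_cL^2\tau^2}{2s}\ge\frac{\epsilon\tau}4.$$
Define $\Psi_x(h)=\mathbb E\,\Phi(x+h+sU(x)\zeta)$. After $j$ moves, Theorem 1(ii) gives
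$$\Psi_x(h)\le\Psi_x(0)-j\epsilon\tau/4+18Lr^2.\tag{11}$$
Theorem 1(iii) and $\mathbb E\zeta=0$ also give $|\Psi_x(h)-\Phi(x+h)|\le Cs\le1/4$.

Suppose the round ends by moving to $x'=x+h$. Then $r\le\|h\|\le2r$ and $j\tau\ge r$, so $r^2\le j\epsilon\tau/\Gamma$. Assume inductively that $\Psi_x(0)\le\Psi_{x^0}(0)$. For large $\Gamma$, (11) gives $\Phi(x')\le\Phi(x^0)+1/2$. Hence $x'\in X$.

*Changing the subspace.* Let $R',U'$ belong to $x'$. If $d_c=d_x$, then $\Psi_{x'}(0)=\Psi_x(h)$. Otherwise
$$R(U'-U)=(R-R')U'+(R'R'^\top)^{1/2}-(RR^\top)^{1/2}.$$
The inequality of Araki and Yamagami (1981) states that
$$\|(R'R'^\top)^{1/2}-(RR^\top)^{1/2}\|_F\le\sqrt2\,\|R'-R\|_F.$$
The matrix $R'-R$ has $d_c$ rows. Together with Theorem 1(iv), this yields
$$\mathbb E\|R(U'-U)\zeta\|\le d_c^{-1/2}\|R(U'-U)\|_F\le(1+\sqrt2)\|R'-R\|\le Cr.$$
Theorem 1(iii) and $\mathbb E\zeta=0$ now give $|\Psi_{x'}(0)-\Psi_x(h)|\le Csr\le Cr^2$. Combining this with (11), for large $\Gamma$ we obtain
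$$\Psi_{x'}(0)\le\Psi_x(0)-j\epsilon\tau/8\le\Psi_x(0)-\epsilon r/8,$$
which closes the induction.

*Counting.* We have $\Psi\ge\inf\Phi$ and $\Psi_{x^0}(0)-\inf\Phi\le2\Delta$. So there are at most $1+16\Delta/(\epsilon r)$ rounds, which is the stated bound. Using (11) for the last round, there are $O(\Delta/(\epsilon\tau))$ estimates in total.

The random term in (7) lies in a $d_c$-dimensional space and has norm at most $d_cL^2$. Apply Hoeffding's inequality to each coordinate, conditionally on the past, and take a union bound over that many estimates. Polynomially many samples then make all estimates accurate with probability at least $1-\gamma$. ∎

### A.7 Proof of Proposition 2

Let $x\in X$, and let $(\tilde y,\tilde\pi)$ be within $\xi$ of $(y^*(x),\pi(x))$. For a unit vector $v$, conditions (b) and (d) show that
$$\xi^{-1}\big[\nabla_w\mathcal L(x,\tilde y+\xi v,\tilde\pi)-\nabla_w\mathcal L(x,\tilde y,\tilde\pi)\big]$$
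is within $C\xi$ of $(B^\top v,Hv)$.

The iteration $v\leftarrow v-(Hv-z)/\ell$ contracts toward $H^{-1}z$ by the factor $1-\ell^{-2}$. With the approximate products and $\|z\|\le C$, it reaches accuracy $C\xi$ in $O(\ell^2\log(1/\xi))$ steps. Apply it to the $m+n+1$ columns of $[A^\top,\nabla_yf]$, evaluated at $(x,\tilde y)$. One further product per column applies $B^\top$. This gives all the data (3), with $W$ symmetrized, to accuracy $\xi'=C(m+n)\xi$.

For small $\xi$, the test $p_j(x,\tilde y)\ge-3/(4\ell)$ selects an admissible set $I$. The computed program (4) is then $\ell^{-3}/2$-strongly convex on $\Pi_I$. Comparing the variational inequalities of the exact and computed programs shows that their minimizers differ by at most $C\xi'$ for $\|t\|\le C$. So the computed model is within $C\xi'$ of $M_x$ on $\mathcal B(0,1/L)$.

Algorithm 2 uses radii of at least $\min\{r_0,\delta\}$, and Algorithm 3 uses the radius $r$. Choose $\xi$ so that $C\xi'$ is below the square of the relevant radius. The bounds of Theorem 1 then hold for the computed data at every radius used, with $3L$ in place of $L$. Values of $\Phi$ are known to within $\ell\xi\le E(r_0)/4$. Even if its subproblems are solved only to accuracy $Lr^2$, the step $T_0$ has error $7Lr^2$. Hence the proofs in A.4 and A.6 apply.

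If $c$ is affine, then $\nabla_w^2\mathcal L=\nabla^2g$, and (3)–(4) do not involve $\pi(x)$. Every point at which a solve is made lies in $X$; for trial points this follows from (5). After the first solve, each such point is within $1/L\le1/(2\ell)$ of an earlier one. By (a), the earlier solution is a starting point within distance $1$ of the new solution.

On that ball, projected gradient descent with step $1/\ell$ contracts toward $y^*(x)$ by the factor $1-\ell^{-2}$. Each solve therefore costs $O(\ell^2\log(1/\xi))$ gradient evaluations. ∎
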